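# A Short Proof of Differential Stability under Coercivity for Control Constrained Optimal Control of the Planar Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed optimal control of the two-dimensional time-dependent Navier-Stokes equations is considered, with pointwise bounds on the control. Griesse, Hintermüller and Hinze proved that a solution of the optimality system is locally unique, Lipschitz stable and directionally differentiable with respect to the data, provided that the Hessian of the Lagrangian is coercive on differences of admissible controls. They also identified the derivative as the solution of a linear-quadratic problem. A short proof of this theorem is given, with the same hypotheses and in the same norms. After the state and the adjoint have been eliminated, the stability assertions follow from one monotonicity estimate. Differentiability is obtained by inserting a truncated first order expansion of the control and its multiplier into that estimate.

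## 1 Introduction

The data of a flow control problem, such as the viscosity, the initial velocity or the target flow, are seldom known exactly. Once a solution has been found for nominal data, two questions arise:

- Does the solution persist under small changes of the data, and is its displacement bounded in proportion to the change?
- Can the displacement be predicted to first order by solving an easier problem?

We study both questions on a bounded domain $\Omega\subset\mathbb R^2$ with $C^2$ boundary. With $Q=\Omega\times(0,T)$, problem **(P)** is to minimize

$$
J(y,u)=\frac{\alpha_Q}{2}\|y-y_Q\|_{L^2(Q)}^2+\frac{\alpha_T}{2}\|y(T)-y_T\|_{L^2(\Omega)}^2+\frac{\alpha_R}{2}\|\operatorname{curl}y\|_{L^2(Q)}^2+\frac{\gamma}{2}\|u\|_{L^2(Q)}^2 \tag{1}
$$

subject to

$$
\begin{aligned}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=u,\quad \operatorname{div}y&=0 &&\text{in }Q,\\
y&=0&&\text{on }\partial\Omega\times(0,T),\\
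y(0)&=y_0&&\text{in }\Omega,
\end{aligned}\tag{2}
$$

and to the componentwise bounds

$$
a\le u\le b\quad\text{a.e. in }Q. \tag{3}
$$

The parameter is $p=(\nu,\alpha_Q,\alpha_T,\alpha_R,\gamma,y_Q,y_T,y_0)$. Griesse, Hintermüller and Hinze [9, Theorem 4.1] answered both questions affirmatively when the Hessian of the Lagrangian at the nominal solution is coercive on differences of admissible controls. Our purpose is to give a simpler proof of their theorem, which is Theorem 4.2 below.

The idea is as follows. Near the nominal control, the reduced objective is strongly convex on the admissible set. Let $G(u,p)$ be its gradient and $u_p$ its local minimizer. If a nearby control $v$ and a multiplier $h$ satisfy the complementarity conditions for (3), then

$$
\rho\,\|u_p-v\|\le\|G(v,p)-h\|,
$$

where $\rho$ is the coercivity constant. Three choices of $(v,h)$ prove the theorem. The nominal pair shows that $u_p$ solves the optimality system. The pair belonging to another solution gives uniqueness and Lipschitz continuity. For differentiability we take the predicted first order expansion of the pair, and reset it to the nominal value wherever it violates complementarity. At almost every point the violation disappears for small perturbations, so resetting costs only a higher order term.

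We now compare this with earlier work. The proof in [9] begins with a linearized optimality system, whose Lipschitz stability is imported from [11, 21]; see [18] for stationary flows. It extracts weakly and pointwise convergent subsequences of difference quotients and passes to the limit in a projection formula, following [8, 15]. It then upgrades the convergence and returns to the nonlinear system by the implicit function theorems of Robinson [17] and Dontchev [5] for generalized equations. None of these steps occurs here, and Lipschitz stability is proved along the way.

There is also an abstract sensitivity theory for variational inequalities; see [3, 4, 10, 13, 16], and [1, 19] for recent results on other problem classes. The closest argument, and the simplest one known to us, is that of G. Wachsmuth [22, Theorems 4 and 12], which could be applied after the reduction in our Section 3. He solves the linearized problem first, constructs an approximate solution from it, and concludes by an error bound. We use the same scheme. In [22], however, existence and the error bound come from a contraction built on the resolvent, and the approximate solution comes from differentiating the resolvent. For constraints such as (3), this invokes polyhedricity and the differentiability theorem for projections of Mignot [16] and Haraux [10]. We need neither the contraction nor the derivative of a projection. The error bound takes one line, and the approximate solution is explicit.

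The ingredients have known origins as well. Reduction to the control is standard; see [12] for the Navier-Stokes equations. The scalar observation in Lemma 4.1 is a one-dimensional instance of the reduction lemma for polyhedral sets, which goes back to Robinson; see [6, Lemma 2E.4]. Truncating a direction is the usual way of proving that box constraints are polyhedric [2]. What we add is the joint truncation of control and multiplier as a replacement for the tools listed above.

Section 2 states the classical results that we use and derives the required properties of the linearized equations. Section 3 gives the assumptions and reduces the optimality system to the control. The main theorem is stated and proved in Section 4.

## 2 Preliminaries

Let $H$ and $V$ be the closures of the compactly supported smooth solenoidal fields in $L^2(\Omega)$ and $H^1(\Omega)$, respectively, with $\|v\|_V=\|\nabla v\|_{L^2(\Omega)}$. We use the same symbols for spaces of scalar and vector fields, and abbreviate $L^2(0,T;X)$ by $L^2(X)$. Put $D=H^2(\Omega)\cap V$ and

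$$
W=\{v\in L^2(V):v_t\in L^2(V')\},\qquad H^{2,1}=\{v\in L^2(D):v_t\in L^2(H)\},\qquad U=L^2(Q).
$$

The parameter space is $P=\mathbb R^5\times L^2(Q)\times H\times V$. Norms without a subscript are those of $L^2(Q)$ or $P$. We write $(\cdot,\cdot)$ for $L^2$ scalar products and $\langle\cdot,\cdot\rangle$ for duality pairings.

All differential equations are tested with functions in $V$. Thus the pressure drops out, and an $L^2$ field in an equation is identified with its orthogonal projection onto $H$. Moreover, $\langle-\Delta y,z\rangle=(\nabla y,\nabla z)$ and $\langle\operatorname{curl}\operatorname{curl}y,z\rangle=(\operatorname{curl}y,\operatorname{curl}z)$, where $\operatorname{curl}y=\partial_1y_2-\partial_2y_1$.

Besides the classical implicit function theorem, we use four textbook facts.

**(F1)** *Ladyzhenskaya and Sobolev inequalities* [20]. We have $\|f\|_{L^4}^2\le c\|f\|_{L^2}\|f\|_{H^1}$ for $f\in H^1(\Omega)$, and $W^{1,4}(\Omega)\hookrightarrow L^\infty(\Omega)$.

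**(F2)** *Stokes regularity* [20, Chapter I, §2]. The operator $-\Delta:V\to V'$ restricts to an isomorphism $D\to H$.

**(F3)** *Lions' theorem* [14, Chapter III, §1]. Let $X\hookrightarrow X_0\hookrightarrow X'$ be a Gelfand triple of separable Hilbert spaces. The space $\mathcal W=\{v\in L^2(X):v_t\in L^2(X')\}$ embeds continuously into $C([0,T];X_0)$, and integration by parts in time is valid in $\mathcal W$. Suppose that $E\in C([0,T];\mathcal L(X,X'))$ satisfies $\langle E(t)v,v\rangle\ge c_1\|v\|_X^2-c_2\|v\|_{X_0}^2$ for all $t$ and $v$, with $c_1>0$. Then $v\mapsto(v_t+Ev,v(0))$ is an isomorphism $\mathcal W\to L^2(X')\times X_0$.

**(F4)** *Strongly convex minimization* [7, Chapter II, §§1–2]. Let $f$ be $C^1$ near a nonempty closed convex set $K\subset U$, with $(\nabla f(u)-\nabla f(v),u-v)\ge\rho\|u-v\|^2$ on $K$ for some $\rho>0$. Then $f$ has a unique minimizer over $K$. It is the only $u\in K$ with $(\nabla f(u),v-u)\ge0$ for all $v\in K$.

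We apply (F3) to two triples. The first is $(V,H,V')$, with $\mathcal W=W$. The second is $(D,V,H)$, with $\mathcal W=H^{2,1}$. Here we use (F2) to norm $D$ by $\|\Delta v\|_H$ and to identify $f\in H$ with the functional $v\mapsto(f,-\Delta v)$ on $D$. In both triples $\langle-\Delta v,v\rangle=\|v\|_X^2$.

Define the linearized convection term and its adjoint by

$$
B(y,z)=(y\cdot\nabla)z+(z\cdot\nabla)y,\qquad\langle B^\dagger(y,\mu),z\rangle=\int_\Omega B(y,z)\cdot\mu\,dx .
$$

Thus $B^\dagger(y,\mu)$ is the weak form of $(\nabla y)^\top\mu-(y\cdot\nabla)\mu$.

**Lemma 2.1 (Linearized and Adjoint Equations)** *The bilinear maps $B:H^{2,1}\times H^{2,1}\to L^2(Q)$ and $B^\dagger:H^{2,1}\times W\to L^2(V')$ are bounded. For $y\in H^{2,1}$ and $\nu>0$, put*

$$
Lz=z_t-\nu\Delta z+B(y,z),\qquad L^\dagger\mu=-\mu_t-\nu\Delta\mu+B^\dagger(y,\mu).
$$

*Then $z\mapsto(Lz,z(0))$ is an isomorphism $H^{2,1}\to L^2(H)\times V$, and $\mu\mapsto(L^\dagger\mu,\mu(T))$ is an isomorphism $W\to L^2(V')\times H$. For $\mu\in W$ and $z\in H^{2,1}$ with $z(0)=0$,*

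$$
\langle L^\dagger\mu,z\rangle+(\mu(T),z(T))=(\mu,Lz). \tag{4}
$$

**Proof:** At a fixed time, Hölder's inequality and (F1) give

$$
\|B(y,z)\|_{L^2(\Omega)}\le c\|y\|_V\|z\|_{W^{1,4}}\le c\|y\|_V\|z\|_V^{1/2}\|z\|_D^{1/2}, \tag{5}
$$

$$
\|B^\dagger(y,\mu)\|_{V'}\le c\|y\|_V\|\mu\|_{L^4}\le c\|y\|_V\|\mu\|_H^{1/2}\|\mu\|_V^{1/2}. \tag{6}
$$

Boundedness follows because $H^{2,1}\hookrightarrow C([0,T];V)$. Consider $B(y(t),\cdot)$ in the triple $(D,V,H)$ and $B^\dagger(y(t),\cdot)$ in the triple $(V,H,V')$. By (5) and (6), each of these operators is continuous in $t$, and its quadratic form is bounded in modulus by

$$
c\|v\|_{X_0}^{1/2}\|v\|_X^{3/2}\le\frac\nu2\|v\|_X^2+c'\|v\|_{X_0}^2 .
$$

Hence (F3) yields both isomorphisms, after reversing time for $L^\dagger$. Identity (4) is integration by parts in time. $\square$

For a closed convex subset $S$ of $U$ or of $\mathbb R$, define the set of *complementary pairs*

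$$
\Gamma(S)=\{(v,h):\ v\in S\ \text{ and }\ (h,w-v)\ge0\text{ for all }w\in S\}.
$$

We regard controls as scalar functions of $\xi\in Q\times\{1,2\}$. A *box* is a set $S=\{w\in U:w(\xi)\in I(\xi)\text{ a.e.}\}$, where the $I(\xi)$ are closed intervals with measurable, possibly infinite, endpoints.

**Lemma 2.2 (Pointwise Complementarity)** *For a box $S$ and $v,h\in U$, we have $(v,h)\in\Gamma(S)$ if and only if $(v(\xi),h(\xi))\in\Gamma(I(\xi))$ for a.e. $\xi$.*

**Proof:** Sufficiency follows by integration. For necessity, let $w(\xi)$ be the point of $I(\xi)$ nearest to $v(\xi)-h(\xi)$. Then $|w-v|\le|h|$, so $w\in S$. Also $h\,(w-v)\le0$, with strict inequality wherever the pointwise condition fails. Since $(h,w-v)\ge0$, it fails only on a null set. $\square$

## 3 Reduction of the Optimality System

Let $a,b\in U$ with $a\le b$, and let $U_{\rm ad}$ be the box defined by (3). For $p\in P$, the first order optimality system **(OS)** of **(P)** asks for $(y,u,\lambda)\in H^{2,1}\times U\times W$ such that

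$$
y_t-\nu\Delta y+(y\cdot\nabla)y=u,\qquad y(0)=y_0, \tag{7}
$$

$$
\begin{aligned}
-\lambda_t-\nu\Delta\lambda+B^\dagger(y,\lambda)&=-\alpha_Q(y-y_Q)-\alpha_R\operatorname{curl}\operatorname{curl}y,\\
\lambda(T)&=-\alpha_T(y(T)-y_T),
\end{aligned}\tag{8}
$$

$$
(u,\ \gamma u-\lambda)\in\Gamma(U_{\rm ad}). \tag{9}
$$

The next two assumptions are Assumptions 3.3 and 3.4 of [9]. They are in force from now on.

**Assumption 3.1 (Nominal Point)** *The parameter $p^*=(\nu^*,\alpha_Q^*,\alpha_T^*,\alpha_R^*,\gamma^*,y_Q^*,y_T^*,y_0^*)\in P$ satisfies $\nu^*,\gamma^*>0$ and $\alpha_Q^*,\alpha_T^*,\alpha_R^*\ge0$. The triple $(y^*,u^*,\lambda^*)$ solves* **(OS)** *for $p^*$.*

We write $L_*$ and $L_*^\dagger$ for the operators of Lemma 2.1 formed with $y^*$ and $\nu^*$, and set

$$
\Upsilon(z,w)=\frac{\alpha_Q^*}{2}\|z\|^2+\frac{\alpha_T^*}{2}\|z(T)\|_H^2+\frac{\alpha_R^*}{2}\|\operatorname{curl}z\|^2+\frac{\gamma^*}{2}\|w\|^2+((z\cdot\nabla)z,\lambda^*). \tag{10}
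$$

**Assumption 3.2 (Coercivity)** *There is $\rho>0$ such that $\Upsilon(z,w)\ge\rho\|w\|^2$ whenever $w\in U_{\rm ad}-U_{\rm ad}$ and $z\in H^{2,1}$ solves $L_*z=w$, $z(0)=0$.*

Next we describe the problem that will yield the derivative. With the nominal multiplier $g^*=\gamma^*u^*-\lambda^*$, define the box

$$
\widehat U_{\rm ad}=\{w\in U:\ w\ge0\text{ where }u^*=a,\ \ w\le0\text{ where }u^*=b,\ \ w=0\text{ where }g^*\ne0\}. \tag{11}
$$

To a direction $\hat p=(\hat\nu,\hat\alpha_Q,\hat\alpha_T,\hat\alpha_R,\hat\gamma,\hat y_Q,\hat y_T,\hat y_0)\in P$ we associate

$$
\begin{aligned}
\hat\delta_1&=\hat\nu\Delta\lambda^*-\hat\alpha_Q(y^*-y_Q^*)+\alpha_Q^*\hat y_Q-\hat\alpha_R\operatorname{curl}\operatorname{curl}y^*,\\
\hat\delta_2&=-\hat\alpha_T(y^*(T)-y_T^*)+\alpha_T^*\hat y_T,\\
\hat\delta_3&=-\hat\gamma u^*,\qquad\hat\delta_4=\hat\nu\Delta y^*,\qquad\hat\delta_5=\hat y_0 .
\end{aligned}\tag{12}
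$$

Problem **(DQP)**$(\hat\delta)$ is to minimize

$$
\widehat J(\hat y,w)=\Upsilon(\hat y,w)-\langle\hat\delta_1,\hat y\rangle-(\hat\delta_2,\hat y(T))-(\hat\delta_3,w) \tag{13}
$$

over $(\hat y,w)\in H^{2,1}\times\widehat U_{\rm ad}$ subject to

$$
L_*\hat y=w+\hat\delta_4,\qquad\hat y(0)=\hat\delta_5. \tag{14}
$$

Its adjoint equation is

$$
\begin{aligned}
L_*^\dagger\hat\lambda&=-\alpha_Q^*\hat y-\alpha_R^*\operatorname{curl}\operatorname{curl}\hat y-B^\dagger(\hat y,\lambda^*)+\hat\delta_1,\\
\hat\lambda(T)&=-\alpha_T^*\hat y(T)+\hat\delta_2 .
\end{aligned}\tag{15}
$$

By Lemma 2.1, each $w\in U$ determines a unique solution $(\hat y,\hat\lambda)\in H^{2,1}\times W$ of (14)–(15). We denote the resulting value of (13) by $q(w)$.

**Lemma 3.3 (Elimination of State and Adjoint)** *There are open neighborhoods $\mathcal O\subset U\times P$ of $(u^*,p^*)$ and $\mathcal N\subset H^{2,1}\times W$ of $(y^*,\lambda^*)$, and a $C^1$ map $(Y,\Lambda):\mathcal O\to\mathcal N$, such that $(Y,\Lambda)(u,p)$ is the only solution of (7)–(8) in $\mathcal N$. The derivative of this map at $(u^*,p^*)$ in the direction $(w,\hat p)$ is the solution $(\hat y,\hat\lambda)$ of (14)–(15).*

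**Proof:** The residual of (7)–(8) takes values in $(L^2(H)\times V)\times(L^2(V')\times H)$. Each of its terms is a bounded linear or bilinear function of $(y,\lambda,u,p)$, so the residual is smooth. Since (7) does not contain $\lambda$, the derivative with respect to $(y,\lambda)$ at the nominal point is block triangular. Its diagonal blocks are the two isomorphisms of Lemma 2.1, so the implicit function theorem applies. Differentiating (7)–(8) gives (14)–(15) with the data (12). $\square$

We take $\mathcal O$ so small that $\nu>0$ on it. The reduced objective is $j(u,p)=J(Y(u,p),u)$, where $J$ is formed with the data $p$. We also define the $C^1$ map

$$
G:\mathcal O\to U,\qquad G(u,p)=\gamma u-\Lambda(u,p).
$$

Near the nominal point, **(OS)** now reads $(u,G(u,p))\in\Gamma(U_{\rm ad})$. Note that $G(u^*,p^*)=g^*$.

**Lemma 3.4 (Reduced Gradients)** *We have $\nabla_uj=G$ on $\mathcal O$. For all $\hat p\in P$ and $w\in U$,*

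$$
\nabla q(w)=\gamma^*w-\hat\lambda-\hat\delta_3=G'(u^*,p^*)(w,\hat p). \tag{16}
$$

**Proof:** Let $(y,\lambda)=(Y,\Lambda)(u,p)$ and $v\in U$. The function $z=Y_u(u,p)v$ satisfies $Lz=v$ and $z(0)=0$. By (8) and (4),

$$
J_y(y,u)z=-\langle L^\dagger\lambda,z\rangle-(\lambda(T),z(T))=-(\lambda,v).
$$

Adding $J_u(y,u)v=\gamma(u,v)$ gives $\nabla_uj=G$.

Similarly, changing $w$ by $v$ changes $\hat y$ by the solution of $L_*z=v$, $z(0)=0$. By (15) and (4),

$$
\widehat J_y(\hat y,w)z=-\langle L_*^\dagger\hat\lambda,z\rangle-(\hat\lambda(T),z(T))=-(\hat\lambda,v).
$$

Adding $\widehat J_w(\hat y,w)v=(\gamma^*w-\hat\delta_3,v)$ gives the first equality in (16). The second follows from Lemma 3.3 and $\hat\delta_3=-\hat\gamma u^*$. $\square$

**Lemma 3.5 (Strong Monotonicity)** *The operator $A=G_u(u^*,p^*)$ satisfies*

$$
(Aw,w)\ge2\rho\|w\|^2\quad\text{for all }w\in U\text{ that vanish where }a=b. \tag{17}
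$$

*Moreover, there are $r,M>0$ such that $Y$, $\Lambda$ and $G$ are defined and $M$-Lipschitz for $\|u-u^*\|\le r$, $\|p-p^*\|\le r$, and*

$$
(G(u,p)-G(v,p),u-v)\ge\rho\|u-v\|^2 \tag{18}
$$

*for these $p$ and all $u,v\in K:=\{w\in U_{\rm ad}:\|w-u^*\|\le r\}$.*

**Proof:** For $\hat p=0$, the function $q$ is the quadratic form in Assumption 3.2, and (16) gives $(Aw,w)=(\nabla q(w),w)=2q(w)$. Thus the inequality in (17) holds on $U_{\rm ad}-U_{\rm ad}=\{w:|w|\le b-a\}$, and on all multiples of this set. It extends to every $w$ vanishing where $a=b$, because such a $w$ is the limit in $U$ of $w\,\mathbf 1_{\{|w|\le n(b-a)\}}$ as $n\to\infty$.

Choose $r$ so small that the product of the two balls lies in $\mathcal O$, the derivatives of $Y,\Lambda,G$ are bounded on it, and $\|G_u-A\|_{\mathcal L(U)}\le\rho$ there. Integration along line segments gives the Lipschitz bounds and, by (17), inequality (18). $\square$

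## 4 Differential Stability of the Optimality System

The nonsmoothness caused by the bounds is handled by the following lemma.

**Lemma 4.1 (Truncation)** *Let $(\hat u,\hat g)\in\Gamma(\widehat U_{\rm ad})$. Then there are pairs $(v_\tau,h_\tau)\in\Gamma(U_{\rm ad})$, $\tau>0$, such that*

$$
v_\tau=u^*+\tau\hat u+o(\tau),\qquad h_\tau=g^*+\tau\hat g+o(\tau)\qquad\text{in }U\text{ as }\tau\searrow0 .
$$

**Proof:** Let $\chi_\tau$ be the characteristic function of the set of points $\xi$ at which

$$
(u^*+\tau\hat u,\ g^*+\tau\hat g)\in\Gamma([a,b]). \tag{19}
$$

This set is measurable, since the inequality defining $\Gamma([a,b])$ need only be tested at $a$ and $b$. Put

$$
v_\tau=u^*+\tau\chi_\tau\hat u,\qquad h_\tau=g^*+\tau\chi_\tau\hat g .
$$

At each point this pair is either the nominal pair or a pair satisfying (19). Hence $(v_\tau,h_\tau)\in\Gamma(U_{\rm ad})$ by Lemma 2.2. By dominated convergence, it remains to show that at almost every $\xi$, (19) holds for all sufficiently small $\tau$.

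Let $\hat I(\xi)$ be the intervals defining (11). By Lemma 2.2, we have $(u^*,g^*)\in\Gamma([a,b])$ and $(\hat u,\hat g)\in\Gamma(\hat I)$ at almost every point. Fix such a point.

If $g^*\ne0$, then $\hat u=0$, and $g^*+\tau\hat g$ is a positive multiple of $g^*$ for small $\tau$. This gives (19).

If $g^*=0$, the sign conditions in (11) give $u^*+\tau\hat u\in[a,b]$ for small $\tau$. For each $s\in[a,b]$ we have $(s-u^*)/\tau\in\hat I$, and therefore

$$
\tau\hat g\,(s-u^*-\tau\hat u)=\tau^2\,\hat g\,\Big(\frac{s-u^*}{\tau}-\hat u\Big)\ge0 .
$$

This again gives (19). $\square$

We can now prove the main theorem of [9].

**Theorem 4.2** *Let Assumptions 3.1 and 3.2 hold. Then $p^*$ has a neighborhood $\mathcal B(p^*)\subset P$ with the following properties.*

*(a) For each $p\in\mathcal B(p^*)$, system* **(OS)** *has exactly one solution $(y_p,u_p,\lambda_p)$ in a fixed neighborhood of $(y^*,u^*,\lambda^*)$.*

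*(b) The map $p\mapsto(y_p,u_p,\lambda_p)$ is Lipschitz continuous from $\mathcal B(p^*)$ to $H^{2,1}\times U\times W$.*

*(c) For each $\hat p\in P$, problem* **(DQP)**$(\hat\delta)$ *with the data (12) has a unique solution $(\hat y,\hat u)$. If $\hat\lambda$ is its adjoint state (15), then*

$$
\lim_{\tau\searrow0}\frac{(y_{p^*+\tau\hat p},u_{p^*+\tau\hat p},\lambda_{p^*+\tau\hat p})-(y^*,u^*,\lambda^*)}{\tau}=(\hat y,\hat u,\hat\lambda)
$$

*strongly in $H^{2,1}\times U\times W$.*

**Proof:** Let $\|p-p^*\|\le r$. By Lemma 3.4, (18) and (F4), the function $j(\cdot,p)$ has a unique minimizer $u_p$ over $K$. Put $(y_p,\lambda_p)=(Y,\Lambda)(u_p,p)$.

If $(v,h)\in\Gamma(U_{\rm ad})$ and $v\in K$, then $(G(u_p,p),v-u_p)\ge0\ge(h,v-u_p)$. Hence

$$
\rho\|v-u_p\|^2\le(G(v,p)-G(u_p,p),v-u_p)\le(G(v,p)-h,v-u_p),
$$

which yields the error bound

$$
\rho\,\|u_p-v\|\le\|G(v,p)-h\|. \tag{20}
$$

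We apply it three times.

*Existence.* Let $\mathcal B(p^*)$ be the open ball of radius $\min\{r,\rho r/M\}$ about $p^*$, and let $p\in\mathcal B(p^*)$. With $(v,h)=(u^*,g^*)$, (20) gives

$$
\|u_p-u^*\|\le\frac M\rho\|p-p^*\|<r .
$$

For any $w\in U_{\rm ad}$, the point $u_p+\theta(w-u_p)$ therefore lies in $K$ for small $\theta>0$, so $(G(u_p,p),w-u_p)\ge0$. Thus $(y_p,u_p,\lambda_p)$ solves **(OS)**.

*Uniqueness and Lipschitz continuity.* Let $(y,v,\lambda)$ solve **(OS)** for some $p'\in\mathcal B(p^*)$, with $(y,\lambda)\in\mathcal N$ and $\|v-u^*\|<r$. By Lemma 3.3, $(y,\lambda)=(Y,\Lambda)(v,p')$. We may therefore take $h=G(v,p')$ in (20), and obtain

$$
\|u_p-v\|\le\frac M\rho\|p-p'\| .
$$

The case $p'=p$ completes the proof of (a). The case $v=u_{p'}$ proves (b), since $Y$ and $\Lambda$ are Lipschitz.

*Differentiability.* All elements of $\widehat U_{\rm ad}$ vanish where $a=b$, and $\nabla q(w)-\nabla q(w')=A(w-w')$ by (16). By (17) and (F4), $q$ has a unique minimizer $\hat u$ over $\widehat U_{\rm ad}$. Thus **(DQP)**$(\hat\delta)$ is uniquely solvable, and

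$$
(\hat u,\hat g)\in\Gamma(\widehat U_{\rm ad})\qquad\text{for}\qquad\hat g=\nabla q(\hat u)=G'(u^*,p^*)(\hat u,\hat p).
$$

Take $(v_\tau,h_\tau)$ from Lemma 4.1. For small $\tau$ we have $v_\tau\in K$, and the Fréchet differentiability of $G$ gives

$$
G(v_\tau,p^*+\tau\hat p)=g^*+\tau\hat g+o(\tau)=h_\tau+o(\tau).
$$

By (20),

$$
u_{p^*+\tau\hat p}=v_\tau+o(\tau)=u^*+\tau\hat u+o(\tau).
$$

Inserting this into $(Y,\Lambda)$ and using Lemma 3.3, we obtain

$$
(y_{p^*+\tau\hat p},\lambda_{p^*+\tau\hat p})=(y^*,\lambda^*)+\tau(\hat y,\hat\lambda)+o(\tau)\quad\text{in }H^{2,1}\times W .
$$

This proves (c). $\square$

The controls $u_p$ were constructed as minimizers, so their local optimality needs no separate theory of sufficient conditions; compare [9, Corollary 4.3].

**Corollary 4.3 (Strict Local Optimality)** *Under Assumptions 3.1 and 3.2, for all $p\in\mathcal B(p^*)$ and $v\in K$,*

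$$
j(v,p)\ge j(u_p,p)+\frac\rho2\|v-u_p\|^2 .
$$

*In particular, $u_p$ is a strict local minimizer of* **(P)** *with data $p$ in the sense of $L^2(Q)$.*

**Proof:** By (9) and (18), the derivative of $\theta\mapsto j(u_p+\theta(v-u_p),p)$ is at least $\rho\theta\|v-u_p\|^2$ on $[0,1]$. Integration gives the inequality. The last assertion follows because $K$ is a neighborhood of $u_p$ in $U_{\rm ad}$, and $Y(v,p)$ is the only weak solution of (2) with control $v$ [20, Chapter III, Theorem 3.2]. $\square$

**Remark 4.4 (First Order Conditions for the Derivative)** By (16) and (F4), the derivative $(\hat y,\hat u,\hat\lambda)$ is also the unique solution of (14)–(15) with $w=\hat u\in\widehat U_{\rm ad}$ and

$$
(\gamma^*\hat u-\hat\lambda-\hat\delta_3,\ v-\hat u)\ge0\quad\text{for all }v\in\widehat U_{\rm ad}.
$$

**Remark 4.5 (Sign Convention)** In the preprint version of [9], the labels $Q^+$ and $Q^-$ of the active sets are interchanged between their definition and formula (19) of that paper. Our set (11) is the one described in the text following that formula: variations are nonnegative at the lower bound and nonpositive at the upper bound.
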